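# RANK RULES WHOSE DELETED ERROR COUNT IS PROPORTIONAL TO A MINIMUM CUT

Claude

*Autonomous unpublished manuscript*

**Abstract.** The deleted (leave-one-out) error count of the rank nearest neighbor rule is essentially the number of runs. We derive this from a general theorem for two classes. Given a symmetric submodular function of the labels that vanishes on constant labelings, we determine exactly which weighted deleted counts a randomized rule can keep below it. On the line we obtain, for each positive integer $k$, a rank rule whose deleted count is an explicit multiple of a minimum cut. The multiple tends to $1+1/k$, and no rule admits a smaller one. Under i.i.d. sampling this gives a finite-sample Cover–Hart inequality and an estimate of the conditional error whose mean square error is $O(1/n)$ uniformly in $k$. On large $d$-dimensional tori with large edge weight $k$, the best multiple is $1+\exp(-\Theta(k^{4/3}))$ for $d=2$ and $1+\exp(-\Theta(k^d))$ for $d\ge3$. Optimality refers throughout to deleted counts.

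**Key Words.** Classification, rank nearest neighbor rule, deleted estimate, runs, minimum cut, submodular function, Cover–Hart inequality.

**AMS classification** 62H30, 62G05, 68Q32.

## 1. Introduction.

Das Gupta and Lin [7] proposed to assign an observation $Z$ to one of two populations $\pi_1,\pi_2$ by consulting its two neighbors in the ordered pooled sample, tossing a coin if they disagree. They showed that this rank nearest neighbor (RNN) rule has the limiting probability of misclassification (PMC) found by Cover and Hart [6], which is at most twice the Bayes risk. They also noticed a finite-sample fact. If each training observation is deleted in turn and classified from the others, the expected number of errors is the number of runs, apart from end effects. Their multi-stage rules have smaller limiting risk, but they found no such formula for them, and they left open the behavior of the PMC conditional on the training sample.

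The runs formula contains more than an estimate. Label $\pi_1$ by $+1$ and $\pi_2$ by $-1$, and join the ends of the ordered sample to form a circle. For labelings $\sigma$ and $g$, let $\operatorname{err}(g,\sigma)$ be the number of points where they differ, and let $a(g)$ be half the number of sign changes of $g$ around the circle. Put

$$\psi_k(\sigma)=\min_g\,[\operatorname{err}(g,\sigma)+k\,a(g)].\tag{1.1}$$

The number of sign changes of $\sigma$ is $2\psi_1(\sigma)$. The runs formula is therefore a Cover–Hart inequality, with factor 2, that holds for every sample and against every competitor $g$. We ask whether the factor can be brought near 1 while the identity is retained, what the best factor is, and what happens in other geometries.

Our rule is as follows. Put nonnegative weights $c_{ij}$ on the pairs of the $N=n+1$ pooled observations (including $Z$), without looking at the labels. Let

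$$\psi(\sigma)=\min_g\Big[\operatorname{err}(g,\sigma)+\sum_{\{i,j\}:\,g_i\ne g_j}c_{ij}\Big].\tag{1.2}$$

This is the value of a minimum cut.

(i) Draw $t$ uniformly from $(0,1)$. Independently keep each training label with probability $t$, and otherwise replace it by a fair coin toss.

(ii) Let $\Delta$ be the value of $\psi$ with $Z$ labeled $-1$, minus its value with $Z$ labeled $+1$. Let $\Delta^+$ be the same quantity with all the kept labels changed to $+1$.

(iii) Choose $\pi_1$ with probability $\frac12(1+E\Delta/E\Delta^+)$, the expectations being over step (i).

We call this the "cut rule", and for $\psi=\psi_k$ the "rank cut rule of order $k$". The rank cut rule of order 1 is the RNN rule on the circle. The higher orders are different from the multi-stage rules of [7].

In Section 2 we find all the weighted deleted counts that can be kept below a given symmetric submodular function vanishing on constant labelings. For a vertex-transitive network it follows that the deleted count of the cut rule is exactly $A\psi(\sigma)$ for every $\sigma$, and that no rule admits a smaller $A$. In Section 3 we compute $A$ on the circle, where it tends to $1+1/k$, and derive the PMC's. In Section 4 the conditional PMC is estimated within $11/\sqrt n$ in root mean square, for every $k$. In Section 5 we find the order of $\log(A-1)$ on large tori of every dimension $d\ge2$, for large edge weights.

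The closest earlier results are additive. They bound the number of errors by a minimum such as (1.2) plus a Rademacher average. See Cover [5] for sequential prediction, Rakhlin and Sridharan [20] for graphs, and Dughmi, Kalayci and York [11] for deleted counts, whose systematic study goes back to [16]. For (1.1) the added term is of order at least $N/k$ when $k$ is fixed, even if all labels agree. Bounds with a multiplicative factor have been studied for Vapnik–Chervonenkis classes [15, 19], without exact constants. We use Cover's martingale decomposition. The new point is that submodularity makes the constant labelings extremal for all its increments at once. The resulting identity resembles the formula for deleted residuals in least squares [1]. Minimum cuts were used as classifiers by Blum and Chawla [3].

Whenever PMC's are discussed, the training sample is an identified i.i.d. sample of size $n\ge2$ from a mixture of $\pi_1$ and $\pi_2$, and $Z$ is drawn independently from the same mixture. In Sections 3 and 4 the observations are real with a continuous c.d.f. No smoothness is assumed.

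## 2. Deleted counts below a submodular function.

Fix a set $V$ of $N$ points. A *rule* is a family of functions $f_i:\{-1,1\}^V\to[-1,1]$, $i\in V$, such that $f_i$ does not depend on $\sigma_i$. When the label of $i$ is deleted, the rule guesses $+1$ with probability $(1+f_i)/2$. It errs with probability

$$e_i(\sigma)=\tfrac12\,[1-\sigma_if_i(\sigma)],\tag{2.1}$$

and its *deleted count* is $\sum_ie_i(\sigma)$. Since the points are fixed, this covers rules that use their numerical values.

Write $\mathbf 1$ for the labeling that is $+1$ everywhere. We call a real function $\phi$ a *benchmark* if

$$\phi(\mathbf 1)=0,\qquad\phi(-\sigma)=\phi(\sigma),\qquad\phi(\sigma\wedge\tau)+\phi(\sigma\vee\tau)\le\phi(\sigma)+\phi(\tau).\tag{2.2}$$

Taking $\tau=-\sigma$ shows that $\phi\ge0$. Let $\Delta_i(\sigma)$ be the value of $\phi$ with $\sigma_i$ set to $-1$, minus its value with $\sigma_i$ set to $+1$. By (2.2), $\Delta_i$ is odd and nondecreasing in $\sigma$.

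**Lemma 2.1.** *The function (1.2) is a benchmark, and $|\Delta_i|\le1$. It remains submodular when extended to $\sigma\in[-1,1]^V$ by putting $\operatorname{err}(g,\sigma)=\sum_i(1-\sigma_ig_i)/2$.*

**Proof.** Each term $-\sigma_ig_i$ and $|g_i-g_j|$ is submodular in $(g,\sigma)$ jointly. If $g$ and $g'$ are optimal for $\sigma$ and $\tau$, use $g\wedge g'$ for $\sigma\wedge\tau$ and $g\vee g'$ for $\sigma\vee\tau$. This gives submodularity. The other assertions are immediate. ∎

Let $\varepsilon$ consist of independent fair signs. Let $\varepsilon^S$ equal $\varepsilon$ on $S$ and $+1$ elsewhere, and define

$$\rho(S)=2E\phi(\varepsilon^S),\qquad S\subset V.\tag{2.3}$$

Given an ordering $\omega$ of $V$, let $B_i$ and $L_i$ be the sets of points before and after $i$. Put

$$h_i^\omega(\sigma)=E\,\Delta_i(\sigma_{B_i},\varepsilon_{L_i}),\qquad x_i^\omega=h_i^\omega(\mathbf 1).\tag{2.4}$$

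**Lemma 2.2.** *For every benchmark, ordering and labeling, $|h_i^\omega(\sigma)|\le x_i^\omega=\rho(L_i\cup\{i\})-\rho(L_i)$, and*

$$\phi(\sigma)=\tfrac12\sum_i\,[x_i^\omega-\sigma_ih_i^\omega(\sigma)].\tag{2.5}$$

**Proof.** Since $\varepsilon$ and $-\varepsilon$ have the same law, $h_i^\omega$ is odd. It is also nondecreasing, so it lies between its values $-x_i^\omega$ and $x_i^\omega$ at $-\mathbf 1$ and $\mathbf 1$.

Start from $E\phi(\varepsilon)$ and replace the coins by the labels $\sigma_i$, one at a time, in the order $\omega$. The replacement at $i$ changes the expectation by $-\frac12\sigma_ih_i^\omega(\sigma)$. For $\sigma=\mathbf 1$ this is the stated formula for $x_i^\omega$. Adding the changes gives

$$\phi(\sigma)-E\phi(\varepsilon)=-\tfrac12\sum_i\sigma_ih_i^\omega(\sigma).$$

At $\sigma=\mathbf 1$ this reads $E\phi(\varepsilon)=\frac12\sum_ix_i^\omega$, and (2.5) follows. ∎

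We need the following theorem of Edmonds [12]. Suppose $\rho$ is nondecreasing and submodular, with $\rho(\emptyset)=0$. If $x\ge0$ and $\sum_{i\in S}x_i\le\rho(S)$ for all $S$, then $x\le y$ for some convex combination $y$ of the vectors $\big(\rho(L_i\cup\{i\})-\rho(L_i)\big)_{i\in V}$ given by the orderings of $V$.

**Theorem 2.1.** *Let $\phi$ be a benchmark and let $x_i\ge0$. There is a rule with*

$$\sum_ix_ie_i(\sigma)\le\phi(\sigma)\quad\text{for every }\sigma\tag{2.6}$$

*if and only if*

$$\sum_{i\in S}x_i\le\rho(S)\quad\text{for every }S\subset V.\tag{2.7}$$

*Equality for every $\sigma$ can be attained if and only if, in addition, $\sum_ix_i=\rho(V)$. In particular, the least $A$ for which some rule has deleted count at most $A\phi$ on every labeling is $\max_{S\ne\emptyset}|S|/\rho(S)$, provided this is finite.*

**Proof.** For $i\in S$ every rule has $Ee_i(\varepsilon^S)=\frac12$. Averaging (2.6) over $\varepsilon^S$ therefore gives (2.7). If equality always holds in (2.6), the case $S=V$ gives $\sum_ix_i=\rho(V)$.

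Conversely, assume (2.7). We have $\varepsilon^{S\cup T}=\varepsilon^S\wedge\varepsilon^T$ and $\varepsilon^{S\cap T}=\varepsilon^S\vee\varepsilon^T$, so $\rho$ is submodular. It is nondecreasing because all $x_i^\omega\ge0$. By Edmonds' theorem, $x\le y=\sum_\omega\lambda_\omega x^\omega$ for some probabilities $\lambda_\omega$. Define

$$f_i=\frac1{y_i}\sum_\omega\lambda_\omega h_i^\omega,\tag{2.8}$$

with $f_i=0$ if $y_i=0$. By Lemma 2.2 this is a rule, and averaging (2.5) gives $\sum_iy_ie_i=\phi$. Hence (2.6) holds. Since $\sum_iy_i=\rho(V)$, the additional condition forces $x=y$. For the last assertion take $x_i=1/A$. ∎

Now give all orderings the same probability. A uniform ordering can be generated by attaching independent uniform times to the points. Given the time $t$ of the point $i$, the others precede it independently with probability $t$. Thus, for $\phi=\psi$, the rule (2.8) is the cut rule of Section 1, and $y_i=E\Delta^+$.

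**Theorem 2.2.** *Suppose $\psi$ is not identically zero and is invariant under a transitive group of permutations of $V$. Then the cut rule satisfies*

$$\sum_ie_i(\sigma)=A\,\psi(\sigma)\quad\text{for every }\sigma,\qquad A=\frac{N}{2E\psi(\varepsilon)}.\tag{2.9}$$

*No rule has deleted count at most $A'\psi$ on every labeling with $A'<A$. A rule that does so with $A'=A$ satisfies (2.9).*

**Proof.** By invariance all the $y_i$ are equal, and their sum is $\rho(V)=2E\psi(\varepsilon)$. So $y_i=1/A$, which gives (2.9). The other assertions hold because every rule has mean deleted count $N/2$ under $\varepsilon$. ∎

The cut rule can be carried out in stages, without evaluating any expectation. Perform steps (i) and (ii), and also compute $\Delta^-$, with all the kept labels changed to $-1$. Then $-1\le\Delta^-\le\Delta\le\Delta^+\le1$. Draw $U$ uniformly from $(-1,1)$. If $U\notin(\Delta^-,\Delta^+)$, declare a tie and begin a new stage. Otherwise choose $\pi_1$ exactly when $U<\Delta$. Since $E\Delta^-=-E\Delta^+$, this gives the probability in step (iii). In the situation of Theorem 2.2 the expected number of stages is $A$, and each stage needs six minimum cuts.

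## 3. PMC's of the rank cut rule.

Let $k$ be a positive integer. The function (1.1) is (1.2) with weight $k/2$ on each edge of the circle, so Theorem 2.2 applies. We first identify $\psi_k$.

Read the labels clockwise and let them drive a counter on $\{0,\dots,k\}$. A label $+1$ raises it by one and a label $-1$ lowers it by one. A step that would leave the range is *wasted*, and the counter stays put. The other steps are *effective*. One circuit is a nondecreasing map of $\{0,\dots,k\}$ into itself, so it has a fixed point. We call the trajectory from a fixed point a *closed orbit*.

In a *round of cancellation* we remove simultaneously every adjacent pair $(+1,-1)$, read clockwise, and close the gaps. The connection between the counter and cancellation is familiar from the periodic box-ball system [22]. We include a proof.

**Lemma 3.1.** *The number $\psi_k(\sigma)$ equals the number of effective downward steps in any closed orbit. It also equals the number of pairs removed in $k$ rounds of cancellation.*

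**Proof.** Let a closed orbit have $u$ effective steps in each direction, and consider a nonconstant $g$. On an arc where $g=+1$, the errors of $g$ are at least as numerous as the effective downward steps. On an arc where $g=-1$, they are at least as numerous as the effective upward steps, hence at least the number of effective downward steps minus $k$. Thus $\operatorname{err}(g,\sigma)+ka(g)\ge u$. A constant $g$ also has at least $u$ errors.

To attain $u$, let $g_i$ be the label of the first wasted step at or after $i$. If no step is wasted, take any constant $g$. Every error of $g$ is then an effective step. Each maximal arc with $g=-1$, unless it is the whole circle, starts at level $k$ and ends at level $0$. So all the preceding inequalities are equalities.

For the second assertion, replace each level $w$ by $\min(w,k-1)$. A removed pair leaves this truncated level unchanged, and its downward step is effective. A surviving $-1$ is preceded by a $-1$, so it starts from a level at most $k-1$. It acts in the same way, and is effective in the same cases, for the counter on $\{0,\dots,k-1\}$. A surviving $+1$ also acts on the truncated level as it does in that counter. We have thus obtained a closed orbit of the smaller counter for the surviving labels $\sigma'$. Therefore $\psi_k(\sigma)$ is $\psi_{k-1}(\sigma')$ plus the number of removed pairs, and induction from $\psi_0=0$ finishes the proof. ∎

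In particular $\psi_1$ is half the number of sign changes. Then $\Delta_i=(\sigma_{i-1}+\sigma_{i+1})/2$, and (2.8) with uniform orderings gives $f_i=(\sigma_{i-1}+\sigma_{i+1})/2$. This is the RNN rule.

**Lemma 3.2.** *With $N=n+1$, we have $2E\psi_k(\varepsilon)=N(1-p_{n,k})$, where*

$$p_{n,k}=2^{-n}\sum_{j\in\mathbb Z}\binom{n}{\lfloor n/2\rfloor+j(k+1)}.\tag{3.1}$$

*Moreover $p_{n,k}\le\frac12$ and $|p_{n,k}-1/(k+1)|\le(k+1)/(4n)$.*

**Proof.** By Lemma 3.1, each closed orbit has $N-2\psi_k$ wasted steps. The gap between two trajectories never increases, so two distinct closed orbits keep a constant positive gap. A wasted step in either would reduce it. Hence either the closed orbit is unique or no closed orbit has a wasted step. In both cases $N-2\psi_k$ is the total number of wasted steps in all closed orbits.

A closed orbit wastes a downward step at $i$ exactly when $\varepsilon_i=-1$ and the other $n$ steps lead from $0$ back to $0$. Upward steps are symmetric. Thus $E(N-2\psi_k)=Np$, where $p$ is this return probability.

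Under fair signs, the counter has the law of a simple random walk on $\mathbb Z$ folded at $-\frac12$ and $k+\frac12$. It is at $0$ when the walk is congruent to $0$ or $-1$ modulo $2(k+1)$. This gives $p=p_{n,k}$.

Since $\psi_k\ge\psi_1$, we have $p_{n,k}\le p_{n,1}=\frac12$. Finally put $K=k+1$ and expand (3.1) in $K$th roots of unity. Using $\cos y\le e^{-y^2/2}$ on $[0,\pi/2]$ and $e^{-y}\le1/(ey)$, we get

$$\Big|p_{n,k}-\frac1K\Big|\le\frac1K\sum_{j=1}^{K-1}\Big|\cos\frac{\pi j}K\Big|^n\le\frac2K\sum_{j\ge1}e^{-n\pi^2j^2/(2K^2)}\le\frac{2K}{3en}\le\frac K{4n}.\qquad∎$$

Theorem 2.2 and these two lemmas give the following extension of the runs formula.

**Theorem 3.1.** *Let $A_{n,k}=1/(1-p_{n,k})$. On every labeling of $n+1$ ordered points, the deleted count of the rank cut rule of order $k$ is $A_{n,k}$ times the number of pairs removed in $k$ rounds of cancellation. Equivalently,*

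$$\sum_ie_i(\sigma)=A_{n,k}\min_g\,[\operatorname{err}(g,\sigma)+k\,a(g)].\tag{3.2}$$

*No rule has deleted count bounded, for all $\sigma$, by the right side with a smaller constant. Also*

$$A_{n,k}\le2,\qquad\Big|A_{n,k}-\Big(1+\frac1k\Big)\Big|\le\frac{k+1}n.\tag{3.3}$$

Let $R_n$ be the total PMC of the rule. Let $R(g)$ be the PMC of a fixed classifier $g$, and let $r^*$ be the Bayes risk. Write $\eta(z)$ for the conditional probability of $\pi_1$ given $Z=z$, and put $s_k(\eta)=\sum_{j=0}^k\eta^j(1-\eta)^{k-j}$.

**Theorem 3.2.** *If the region that $g$ assigns to $\pi_1$ is a union of at most $a$ intervals, then for every $n\ge2$*

$$R_n=\frac{A_{n,k}\,E\psi_k}{n+1}\le A_{n,k}\Big[R(g)+\frac{ka}{n+1}\Big].\tag{3.4}$$

*Here $\psi_k$ is computed from a labeled sample of size $n+1$. For fixed $k$,*

$$\lim_{n\to\infty}R_n=\Big(1+\frac1k\Big)E\Big[\eta(1-\eta)\frac{s_{k-1}(\eta)}{s_k(\eta)}\Big]\le\Big(1+\frac1k\Big)r^*,\tag{3.5}$$

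*where $\eta=\eta(Z)$. If $k=k_n\to\infty$ and $k_n/n\to0$, then $R_n\to r^*$.*

**Proof.** The $n+1$ labeled observations are exchangeable, so $R_n$ is the mean deleted count divided by $n+1$. Using the labeling given by $g$ in (3.2) proves (3.4). The last assertion follows from (3.3) and (3.4), since finite unions of intervals approximate a Bayes region in measure.

For (3.5), consider two trajectories of the counter driven by the same labels. Their gap decreases whenever a downward step is effective in only one of them. So $\psi_k$ differs by at most $k$ from the number of effective downward steps of the counter started at $0$.

On an interval where $\eta$ is constant, the counter is a Markov chain with stationary probabilities $\eta^j(1-\eta)^{k-j}/s_k(\eta)$. The long-run proportion of effective downward steps is therefore

$$v(\eta)=(1-\eta)\Big[1-\frac{(1-\eta)^k}{s_k(\eta)}\Big]=\eta(1-\eta)\frac{s_{k-1}(\eta)}{s_k(\eta)}.$$

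Hence $E\psi_k/N\to Ev(\eta)$ when $\eta$ is a step function.

Approximate a general $\eta$ in mean by a step function $\eta'$, and couple the labels to differ with probability $|\eta-\eta'|$. This changes $E\psi_k/N$ by at most $E|\eta-\eta'|$. Since $v$ is continuous, the limit holds in general. Finally $s_k\ge\max(\eta,1-\eta)\,s_{k-1}$, so $v(\eta)\le\min(\eta,1-\eta)$. ∎

For $k=1$, (3.5) is the limit obtained in [7]. If $a\ge1$ and $R(g)\le L$ with $0<L\le\frac12$, the choice $k=\lceil\sqrt{(n+1)L/a}\,\rceil$ in (3.4) gives

$$R_n\le L+O\big(\sqrt{La/n}+a/n\big).$$

This is the order of the minimax lower bounds in [8, Chapter 14].

The identity also applies to separate samples of fixed sizes $n_1,n_2$ from continuous distributions. If $\alpha_1,\alpha_2$ are the two PMC's as functions of the training sample sizes, then

$$n_1\alpha_1(n_1-1,n_2)+n_2\alpha_2(n_1,n_2-1)=A_{n_1+n_2-1,k}\,E\psi_k .\tag{3.6}$$

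## 4. Estimation of the conditional PMC of the rank cut rule.

Let $L_n$ be the PMC conditional on the training sample, averaged over the randomization of the rule. We estimate it by

$$\hat L_n=\frac{A_{n,k}}{n+1}\times(\text{number of pairs removed from the training sample in }k\text{ rounds}).\tag{4.1}$$

For the deleted estimate of the ordinary $k$-nearest neighbor rule, the classical distribution-free bound on the mean square error is of order $\sqrt k/n$ [9]. For (4.1) we obtain a bound that does not grow with $k$.

Let $W_1,\dots,W_N$ be the labeled observations, with $W_N$ the one to be classified. Let $E_j$ denote integration over $W_j$ alone, and let $\|\cdot\|$ be the $L^2$ norm.

**Lemma 4.1.** *For $i\ne j$, $\|e_i-E_je_i\|^2\le\pi^2/n$.*

**Proof.** By symmetry take $i=N$. Let $\sigma^t$ be the training labels after step (i), for a given $t$. Given the data, its coordinates are independent, with variance $1-t^2$. We have $f_N=A_{n,k}F$, where

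$$F=\int_0^1E[\Delta_N(\sigma^t)\mid\text{data}]\,dt.$$

Define $F^{(j)}$ in the same way, but with the $j$th coordinate of $\sigma^t$ replaced by $0$, as Lemma 2.1 allows. A point with label $0$ adds the constant $\frac12$ to $\psi_k$ and can otherwise be removed from the circle. Hence $F^{(j)}$ does not depend on $W_j$.

Condition on the data. Let $d_j(t)\ge0$ be the expected increase in $\Delta_N(\sigma^t)$ when coordinate $j$ is moved from $-1$ to $+1$. Since $\Delta_N$ is nondecreasing on $[-1,1]^V$,

$$|F-F^{(j)}|\le\int_0^1d_j(t)\,dt.$$

The covariance of $\Delta_N(\sigma^t)$ and $\sigma^t_j$ is $(1-t^2)d_j(t)/2$. As $|\Delta_N|\le1$, Bessel's inequality gives $\sum_jd_j(t)^2\le4/(1-t^2)$. By Minkowski's inequality,

$$\Big[\sum_j(F-F^{(j)})^2\Big]^{1/2}\le\int_0^1\frac{2\,dt}{\sqrt{1-t^2}}=\pi.$$

Now $E_je_N$ is the best approximation to $e_N$ by a function that does not involve $W_j$. By (2.1) and exchangeability,

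$$\|e_N-E_je_N\|^2\le\tfrac14A_{n,k}^2\|F-F^{(j)}\|^2\le\pi^2/n.\qquad∎$$

**Theorem 4.1.** *For every $k\ge1$, every $n\ge2$ and every mixture with a continuous c.d.f., $\|\hat L_n-L_n\|\le11/\sqrt n$.*

**Proof.** We use a covariance argument of the kind found in [21] and [13]. Put $\ell_i=E_ie_i$ and $u_i=e_i-\ell_i$. Then $\ell_N=L_n$, $E_iu_i=0$ and $\|u_i\|^2\le\frac14$. For $i\ne j$, Lemma 4.1 gives

$$Eu_iu_j=E[(u_i-E_ju_i)(u_j-E_iu_j)]\le\pi^2/n,$$

because $u_i-E_ju_i=(I-E_i)(e_i-E_je_i)$. Therefore

$$\Big\|\frac1N\sum_iu_i\Big\|\le\sqrt{(\tfrac14+\pi^2)/n}.$$

For $i\ne N$ we have $E_N\ell_i=E_i\ell_N$, since the rule is symmetric in the training sample. Both $\ell_i$ and $\ell_N$ are within $\pi/\sqrt n$ of this variable, so $\|\ell_i-\ell_N\|\le2\pi/\sqrt n$. It follows that

$$\Big\|\frac1N\sum_ie_i-L_n\Big\|\le\frac{\sqrt{1/4+\pi^2}+2\pi}{\sqrt n}<\frac{10}{\sqrt n}.$$

Removing $W_N$ changes $\psi_k$ by at most 1. By (3.2), $N^{-1}\sum_ie_i$ thus differs from $\hat L_n$ by at most $2/N\le1/\sqrt n$. ∎

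## 5. The best factor in higher dimensions.

Let $V$ be the discrete torus $\mathbb Z_m^d$, with $m$ a power of 2, and give each edge the weight $k$. Theorem 2.2 applies, and we write $A_d(m,k)$ for the best factor.

The case can arise from ranks. Given $N=m^d$ observations in $\mathbb R^d$ with continuous marginals, divide them into $m$ equal groups by the first coordinate, divide each group by the second coordinate, and so on, in the manner of Anderson's blocks [2]. This places them on $V$. The cut rule then uses only coordinatewise ranks, and exchangeability gives $R_n=A_d(m,k)E\psi/N$.

For $U\subset V$ let $S_U=\sum_{i\in U}\varepsilon_i$, and let $|\partial U|$ be the number of edges leaving $U$. Write $\operatorname{cut}(g)=|\partial\{g=+1\}|$. By (2.9), $1/A_d(m,k)=1-p$, where

$$p=\frac1NE\max_g\Big[\sum_i\varepsilon_ig_i-2k\operatorname{cut}(g)\Big]=\frac2NE\max_U\,[S_U-k|\partial U|].\tag{5.1}$$

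Thus the best factor is determined by the ground state energy of the Ising model in a random field.

For $d=2$ we use a theorem of Ding and Wirth [10], which is related to the matching theorem of Leighton and Shor [18]. Let $G_v$ be independent standard normal variables on a square of side $L$ in $\mathbb Z^2$. Then, for large $L$ and absolute constants $c_0,C_0>0$,

$$c_0(\log L)^{3/4}\le E\max_U\frac{\sum_{v\in U}G_v}{|\partial U|}\le C_0(\log L)^{3/4}.\tag{5.2}$$

It is immaterial whether $U$ ranges over the connected subsets containing the center or, as we shall take it, over all nonempty subsets. Indeed, the larger maximum is attained on a connected set. Also $|\partial U|\ge4\sqrt{|U|}$, so each such maximum is a $\frac14$-Lipschitz function of $G$. By Gaussian concentration, allowing $L^2$ choices of center adds only $O(\sqrt{\log L})$.

**Theorem 5.1.** *Let $d\ge2$. Put $\gamma=4/3$ if $d=2$ and $\gamma=d$ if $d\ge3$. There are positive constants $c,C,k_0$, depending only on $d$, such that for $k\ge k_0$ and all sufficiently large $m$ (depending on $k$ and $d$),*

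$$e^{-Ck^\gamma}\le A_d(m,k)-1\le e^{-ck^\gamma}.\tag{5.3}$$

**Proof.** It is enough to prove such bounds for $p$. All side lengths below are powers of 2.

*(a) Lower bound for $d\ge3$.* Tile $V$ by cubes of side $L$, where $4dk\le L<8dk$. Let $U$ be the union of the tiles on which all signs are $+1$. Each of them contributes at least $L^d-2dkL^{d-1}\ge L^d/2$ to $S_U-k|\partial U|$. Hence $p\ge2^{-L^d}$.

*(b) Upper bound for $d\ge3$.* For a dyadic cube $Q$ of side $L<m$, let $Q'$ be its parent, and let $\bar g_Q$ be the mean of $g$ on $Q$. Then

$$\sum_i\varepsilon_ig_i=\bar g_VS_V+\sum_Q(\bar g_Q-\bar g_{Q'})S_Q.\tag{5.4}$$

Join each ordered pair of points of $Q'$ by the path that corrects one coordinate at a time. Each edge lies on at most $2L^2(2L)^{d-1}$ of these paths. So $\sum_{i\in Q'}|g_i-\bar g_{Q'}|$ is at most $2L$ times the number of edges inside $Q'$ cut by $g$. Consequently

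$$\sum_{Q\text{ of side }L}L^{d-1}|\bar g_Q-\bar g_{Q'}|\le2\operatorname{cut}(g).\tag{5.5}$$

Choose $L_0$ with $k/16<L_0\le k/8$. Put $k_L=L$ for $L\le L_0$, and $k_L=L_0(L_0/L)^{1/4}$ for $L>L_0$. Then $\sum_Lk_L\le8L_0\le k$. By (5.4) and (5.5), for every $g$,

$$\sum_i\varepsilon_ig_i-2k\operatorname{cut}(g)\le|S_V|+2\sum_Q\big(|S_Q|-k_LL^{d-1}\big)_+,$$

where $L$ is the side of $Q$. The terms with $L\le L_0$ vanish. For $L=2^jL_0$, $j\ge1$, Hoeffding's inequality bounds the mean of the positive part by

$$2L^d\exp(-k_L^2L^{d-2}/2)\le2L^d\exp(-2^{j/2}L_0^d/2).$$

There are $N/L^d$ cubes of side $L$. Hence

$$p\le N^{-1/2}+4\sum_{j\ge1}\exp(-2^{j/2}L_0^d/2),$$

which is the required bound when $k$ and then $m$ are large.

*(c) Upper bound for $d=2$.* Tile $V$ by squares $B$ of side $L$, and put $M_B=\max_{\emptyset\ne U\subset B}S_U/|\partial U|$. Write $G_v=\varepsilon_v|G_v|$ and apply Jensen's inequality to (5.2). This gives $EM_B\le\sqrt{\pi/2}\,C_0(\log L)^{3/4}$. Take the largest $L$ for which the right side is at most $k/2$. Then $\log L\ge c_1k^{4/3}$ for large $k$.

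A convex 1-Lipschitz function of independent variables in $[0,1]$ exceeds its mean by $t$ with probability at most $e^{-t^2/2}$ [4, Theorem 6.10]. Since $M_B$ is convex and $\frac14$-Lipschitz in the signs, $P(M_B>k)\le e^{-k^2/2}$.

For every $U\subset V$ we have $\sum_B|\partial(U\cap B)|\le|\partial U|+4N/L$. Therefore

$$S_U-k|\partial U|\le4kN/L+L^2\,\#\{B:M_B>k\}.$$

It follows that $p\le8k/L+2e^{-k^2/2}$, as required.

*(d) Lower bound for $d=2$.* Tile $V$ by squares $B$ of side $q^3$. Divide each into a $q\times q$ array of squares $Q$ of side $b=q^2$. By the central limit theorem in mean [14], the sums $S_Q$ can be coupled with independent standard normal variables $G_Q$ so that $E|S_Q-bG_Q|\le C_1$, an absolute constant.

Let $M$ be the maximum in (5.2) for the array $(G_Q)$ in $B$. If $M>k$, take for $U$ the union of the squares in a maximizing set. Its boundary is $b$ times as long as that of the set in the array. If $M\le k$, take $U$ empty. This shows that

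$$\max_{U\subset B}[S_U-k|\partial U|]\ge b(M-k)_+-\sum_{Q\subset B}|S_Q-bG_Q|.$$

The right side has mean at least $q^2[c_0(\log q)^{3/4}-k-C_1]$. This is at least $q^2$ for some $q$ with $\log q\le C_2k^{4/3}$. Take the union of the maximizing sets over all tiles. Since boundary length is subadditive, (5.1) gives $p\ge2q^{-4}$. ∎

Dimension one is thus exceptional. There, by Theorem 3.1, a factor $1+\delta$ requires an edge weight of order $1/\delta$ in large samples. On large tori the required weight is of order $(\log1/\delta)^{3/4}$ for $d=2$, and $(\log1/\delta)^{1/d}$ for $d\ge3$.

**Note 1.** Theorem 3.1 can be used in any sample space. Let $T$ be a spanning tree of the pooled sample, for example a minimal spanning tree. List the points in order of first visit during a walk around $T$, as in [17]. The tree and the walk are to be chosen without regard to the labels or the numbering of the observations. Each edge is traversed twice, so $a(g)$ is at most the number $\operatorname{cut}_T(g)$ of edges of $T$ cut by $g$. For every fixed classifier $g$, the rank cut rule in this order satisfies

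$$R_n\le A_{n,k}\big[R(g)+kE\operatorname{cut}_T(g)/(n+1)\big].$$

**Note 2.** The rule of Theorem 2.2 is nondecreasing in the labels, and $f_i(\pm\mathbf 1)=\pm1$. For real responses $y_i$, let $\sigma(s)$ be $+1$ where $y_i>s$ and $-1$ elsewhere. Then $P(\hat y_i>s)=[1+f_i(\sigma(s))]/2$ defines a randomized prediction that does not use $y_i$. Integrating (2.9) over $s$, and comparing with the level sets of a real vector $g$, gives

$$\sum_iE|\hat y_i-y_i|=A\int\psi(\sigma(s))\,ds\le A\min_{g\in\mathbb R^V}\Big[\sum_i|y_i-g_i|+\sum_{\{i,j\}}c_{ij}|g_i-g_j|\Big].$$

**Note 3.** The factors in Theorems 2.1, 2.2, 3.1 and 5.1 are best possible for deleted counts over all labelings. We have not shown that the constants in the inequality of (3.4) are best possible under i.i.d. sampling. The argument also does not cover three or more unordered classes.
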